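\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\sgn}{sgn}

\title{Subscription Fees on a Non-Neutral Internet:\\ A Short Solution of the Content Provider's Problem\\ Under Full Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lotfi, Kesidis and Sarkar determined the subscription fees of a content provider that must serve all users of two competing ISPs, one of which charges it per subscriber. Their theorem solves a constrained optimization problem with market shares affine in the fees, and their proof compares four families of candidate solutions. We give a short proof of the whole theorem. A change of variables leaves one function of one variable, and the sign of its derivative shows that the unique optimum is the projection of a point onto an interval. All four pricing regimes are read off from this projection.
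\end{abstract}

\section{Introduction}

Without net neutrality, an Internet Service Provider (ISP) may bill a Content Provider (CP) for reaching its customers. A CP that sells subscriptions can respond by making its price depend on the subscriber's ISP. Lotfi, Kesidis and Sarkar \cite{LKS} studied this response in a market with one neutral and one non-neutral ISP. Their main theorem gives the CP's optimal fees as a function of the ISP's charge, under the requirement that every end-user subscribes.

Their model is a two-sided market in the sense of Armstrong \cite{Armstrong}, a framework applied to net neutrality by Economides and T{\aa}g \cite{ET}. Later work by the authors of \cite{LKS} treats a different problem, in which the CP earns advertising revenue and chooses quality levels \cite{LSK}. The only earlier proof of the theorem known to us is the original one. It uses two lemmas to produce four families of candidates and solves a first order condition in each. It then tests feasibility, compares payoffs at boundary points, and discards two of the families.

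In this paper we prove the same theorem with no enumeration of candidates and no comparison of their payoffs. We write the problem in terms of the \emph{mean} of the two fees and the \emph{difference} of the CP's two margins. Its two alternative systems of constraints then collapse to one inequality, and one derivative finishes the proof.

Two ingredients are borrowed. Raising both fees until a constraint binds is the idea of Lemma~1 of \cite{LKS}. That a sufficiently steep absolute value holds a minimizer at its kink is the idea of exact penalization, due to Eremin and Zangwill (see \cite{Burke}); it also underlies the median formula of Li and Osher for convex problems \cite{LO}. The proof does not invoke any of these results.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:spe} states the CP's problem and the theorem, and Section~\ref{sec:disc} discusses the result and its scope. The proof is in the Appendix.

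\section{Market Model}\label{sec:model}

The model is that of \cite{LKS}.

\subsubsection*{The ISPs, the CP and the End-Users}

A unit mass of end-users is spread uniformly over $[0,1]$, with the neutral ISP N at $0$ and the non-neutral ISP NN at $1$. ISP $j\in\{N,NN\}$ sells a connection at price $p_j$ and bears a cost $c$ for it. The CP, called G, charges $q_j$ to the customers of ISP $j$, and pays ISP NN an amount $\tilde p$ for each subscriber on that network. All prices are real numbers of either sign. We write $\Delta q=q_{NN}-q_N$.

\subsubsection*{Payoffs}

A customer of ISP $j$ at distance $y$ from it gains $v-ty-p_j$ from the connection and $v^*-t\min\{y,1-y\}-q_j$ from the content. Here $v$ and $v^*$ are base valuations and $t>0$ is the transport cost. If ISP $j$ has market share $n_j$ and everyone subscribes, the firms earn
\[
\pi_N=(p_N-c)n_N,\qquad
\pi_{NN}=(p_{NN}+\tilde p-c)n_{NN},\qquad
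\pi_G=q_Nn_N+(q_{NN}-\tilde p)n_{NN}.
\]

\subsubsection*{Assumptions about the Market}

Coverage is full in two senses. Each user joins exactly one ISP, and G is restricted to fees at which every user's gain from the content is nonnegative.

\subsubsection*{Timing}

There are four stages: ISP NN chooses $\tilde p$; G chooses $q_N$ and $q_{NN}$; the ISPs choose $p_N$ and $p_{NN}$; and the users choose their ISPs.

\section{The Sub-Game Perfect Equilibrium}\label{sec:spe}

We retrace the backward induction of \cite{LKS}, which uses the interior solutions of the last two stages to define the problem of G.

\subsubsection*{Stages 4 and 3: Market shares and connection fees}

The position of the indifferent user gives $n_N=\frac12+\frac{p_{NN}-p_N+\Delta q}{2t}=1-n_{NN}$. Let
\[
z=\Delta q-\tilde p
\]
be G's margin on ISP NN minus its margin on ISP N. The first order conditions of the ISPs are $p_N-c=2tn_N$ and $p_{NN}+\tilde p-c=2tn_{NN}$. They yield
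\begin{equation}\label{eq:shares}
n_N=\frac12+\frac{z}{6t},\qquad n_{NN}=\frac12-\frac{z}{6t}.
\end{equation}

\subsubsection*{Stage 2: Subscription fees}

The lowest valuation of the content among the customers of ISP $j$ is $v^*-t\min\{n_j,\frac12\}$, and full coverage caps $q_j$ at this amount. With $w=v^*-\frac t2$, the problem of G is to maximize
\begin{equation}\label{eq:obj}
\pi_G=q_N\Big(\frac12+\frac{z}{6t}\Big)+(q_{NN}-\tilde p)\Big(\frac12-\frac{z}{6t}\Big)
\end{equation}
over $(q_N,q_{NN})\in\mathbb R^2$, subject to
\begin{equation}\label{eq:cons}
\begin{aligned}
q_N&\le w, & q_{NN}&\le w+\tfrac z6 &&\text{if } z\ge0,\\
q_N&\le w-\tfrac z6,\quad & q_{NN}&\le w &&\text{if } z\le0.
\end{aligned}
\end{equation}
This is exactly problem (11)--(13) of \cite{LKS}. As in that paper, its solution is called the equilibrium strategy of G and carries the superscript $e$.

\begin{theorem}[{\cite[Theorem 1]{LKS}}]\label{thm:main}
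For all $t>0$ and $v^*,\tilde p\in\mathbb R$, problem \eqref{eq:obj}--\eqref{eq:cons} has exactly one maximizer. It is determined by $q^e_{NN}-q^e_N=\Delta q^e$ and the following:
\begin{itemize}
\item for $\tilde p\le-\frac{5t}4$: \ $\Delta q^e=\tilde p+\frac{3t}2$ and $q_N^e=v^*-\frac t2$;
\item for $-\frac{5t}4\le\tilde p\le0$: \ $\Delta q^e=-\frac{\tilde p}5$ and $q_N^e=v^*-\frac t2$;
\item for $0\le\tilde p\le\frac{5t}4$: \ $\Delta q^e=-\frac{\tilde p}5$ and $q_{NN}^e=v^*-\frac t2$;
\item for $\tilde p\ge\frac{5t}4$: \ $\Delta q^e=\tilde p-\frac{3t}2$ and $q_{NN}^e=v^*-\frac t2$.
\end{itemize}
\end{theorem}

The Appendix proves this by showing that $z^e=\Delta q^e-\tilde p$ is the point of $[-\frac{3t}2,\frac{3t}2]$ nearest to $-\frac{6\tilde p}5$.

\subsubsection*{Stage 1: The per-subscriber fee}

Against this response, ISP NN earns $2tn_{NN}^2=2t\big(\frac12-\frac{z^e}{6t}\big)^2$. The largest value is $\frac{9t}8$, attained exactly when $z^e=-\frac{3t}2$. This recovers the conclusion $\tilde p^e\ge\frac{5t}4$ of \cite{LKS}.

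\section{Discussion}\label{sec:disc}

The projection explains the four regimes. The point $z=-\frac{6\tilde p}5$ is the only one at which both coverage constraints can bind. G chooses it as long as it leaves each ISP at least a quarter of the market, and otherwise stops at the shares $\frac14$ and $\frac34$. This accounts for the thresholds $\pm\frac{5t}4$. The threshold $0$ only records which ISP serves the user at $\frac12$, who values the content least.

Like the original, Theorem~\ref{thm:main} concerns problem \eqref{eq:obj}--\eqref{eq:cons}, in which G accepts the fee $\tilde p$ and the shares are given by \eqref{eq:shares}. The optimal shares lie in $[\frac14,\frac34]$, so adding the requirement $0\le n_j\le1$ changes nothing. Allowing G to leave some users unserved, or to abandon one ISP together with its coverage constraint, would give a different problem, which is not treated here.

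\appendix
\section{Proof of Theorem 1}

\begin{proof}
Put $m=\frac12(q_N+q_{NN})$ and $z_0=-\frac{6\tilde p}5$. We use $(m,z)$ as coordinates on $\mathbb R^2$, so that
\[
q_N=m-\frac{z+\tilde p}2,\qquad q_{NN}=m+\frac{z+\tilde p}2,\qquad
\pi_G=m-\frac{\tilde p}2-\frac{z^2}{6t}.
\]
For either sign of $z$, the two constraints in \eqref{eq:cons} are
\begin{align}
q_N\le w+\frac{|z|-z}{12}
&\quad\Longleftrightarrow\quad 12(m-w)\le|z|+5(z-z_0),\label{eq:N}\\
q_{NN}\le w+\frac{|z|+z}{12}
&\quad\Longleftrightarrow\quad 12(m-w)\le|z|-5(z-z_0).\label{eq:NN}
\end{align}
Together they say $12(m-w)\le|z|-5|z-z_0|$. For fixed $z$ the payoff increases strictly with $m$, so the unique best $m$ makes this an equality. The payoff is then $w-\frac{\tilde p}2-\frac1{12}\Phi(z)$, where
\[
\Phi(z)=\frac{2z^2}t-|z|+5|z-z_0|.
\]

Let $z^e$ be the point of $I=[-\frac{3t}2,\frac{3t}2]$ nearest to $z_0$. For $z\notin\{0,z_0,\pm\frac{3t}2\}$,
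\[
\Phi'(z)=\Big(\frac{4|z|}t-1\Big)\sgn z+5\sgn(z-z_0).
\]
Inside $I$ the coefficient $\frac{4|z|}t-1$ has absolute value less than $5$, so $\Phi'(z)$ has the sign of $z-z_0$. Outside $I$ the coefficient exceeds $5$, so $\Phi'(z)$ has the sign of $z$. In both situations this is the sign of $z-z^e$. Being continuous, $\Phi$ therefore decreases strictly up to $z^e$ and increases strictly after it. Hence the problem has exactly one maximizer, and it has $z=z^e$.

It remains to read off the fees. For $\tilde p\le-\frac{5t}4$, $|\tilde p|\le\frac{5t}4$ and $\tilde p\ge\frac{5t}4$, the point $z^e$ equals $\frac{3t}2$, $z_0$ and $-\frac{3t}2$ respectively. This gives the stated values of $\Delta q^e=\tilde p+z^e$. If $\tilde p\le0$, then $0\le z^e\le z_0$, so \eqref{eq:N} binds and reads $q_N^e=w$. If $\tilde p\ge0$, then $z_0\le z^e\le0$, so \eqref{eq:NN} binds and reads $q_{NN}^e=w$.
\end{proof}

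\end{document}
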